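# Kernel Memory Networks with Limited Replay: An Exact Capacity Law for Adaptive Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many patterns a neuron in a kernel memory network can learn from a limited number of presentations. The neuron has $N$ bipolar inputs and one synapse for each of the $D=\binom Np$ products of $p$ inputs, with $p$ fixed. Patterns and labels are uniformly random, and all must be stored without error. The learning rule is arbitrary and may choose which pattern to replay next, but its memory is between $D\log^2N$ and $DN^{1-\varepsilon}$ bits. For a fixed average of $R\ge1$ presentations per pattern and $k=\lfloor R\rfloor$, we prove that the capacity is

$$\frac{1+o(1)}{k+1-R}\cdot\frac{D\,\log^{(k+1)}D}{2\log^{(k)}D},$$

where $\log^{(k)}$ is the $k$-fold logarithm. At every fixed load below Cover's limit of two patterns per synapse, $\log^*D+O(1)$ presentations per pattern are necessary and sufficient. Error-driven updates on a fixed schedule attain both laws, so prioritized replay improves neither.

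## 1 Introduction

Two different numbers describe the capacity of a neuron with $N$ inputs. The Hebbian rule sees each random pattern once and stores about $N/(2\log N)$ of them without error [2]. The best weights store $2N$ [3, 4], but the usual algorithms for finding them return to the data many times.

Iatropoulos, Brea and Gerstner [1] place both cases in one framework, in which each neuron of a memory network is a kernel classifier. The modern Hopfield network [5] then appears as a one-shot approximation to an optimally trained network. They relate the logarithmic loss of one-shot learning to support vector proliferation [6], and show numerically that iterative training performs much better.

This leaves open how much of the loss is due to the Hebbian rule and how much is due to seeing the data only a few times. A full answer has to allow selective rehearsal, since a learner might save presentations by replaying only the memories it considers at risk [7]. We give such an answer for polynomial features of every fixed degree.

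### 1.1 Our contribution

For one neuron, random bipolar patterns, and the memory range stated above, we prove the following.

- We find the capacity, including its constant, at every fixed real replay budget $R\ge1$. The upper bound covers all learning rules and all adaptive replay policies.
- We show that the optimal one-shot capacity is $(1+o(1))D\log\log D/(2\log D)$. This exceeds the Hebbian scale by an unbounded factor.
- We determine, up to an additive constant, the number of presentations per pattern needed at any load below Cover's limit.

### 1.2 Related work

The closest lower bound we know is by Dagan, Kur and Shamir [8]. They show that finding a linear separator in one pass requires quadratic memory on a specially constructed data distribution. Memory lower bounds are also known for streaming regression [9] and convex optimization [10], and iterated logarithms occur in the round complexity of set disjointness [11]. These works do not determine a capacity for random patterns, or treat a learner that revisits examples of its choice.

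Our learning rule combines the delta rule [12] with repair on unused coordinates, an idea of Kim and Roche [13]. Lemma 4 uses a sign-counting argument familiar from random conical tessellations [3, 14].

The impossibility proof borrows three tools:

- grouping variables by their access times, from branching-program lower bounds [15];
- weakening correlations through random or noisy observations [16, 17];
- Gaussian approximation of projections and Boolean polynomials [18, 19].

Its new ingredient is an inequality for the cross-talk suffered by patterns that an adaptive learner decides not to replay (Lemma 8).

## 2 Background

Fix $p\ge1$. For $\xi\in\{\pm1\}^N$, let $\phi(\xi)\in\{\pm1\}^D$ list all products of $p$ distinct entries. The kernel $\phi(\xi)^\top\phi(\xi')$ is a polynomial of degree $p$ in $\xi^\top\xi'$. The case $p=1$ is the perceptron, and $p=2$ is the feature map used in the learning experiments of [1].

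We are given $M$ independent, uniform patterns $\omega^\mu=(\xi^\mu,y^\mu)\in\{\pm1\}^{N+1}$. Put $x^\mu=y^\mu\phi(\xi^\mu)$, and let $X$ be the matrix with these rows. The *field* of pattern $\mu$ under weights $w$ is $\langle w,x^\mu\rangle$. A pattern is *stored* if its field is positive.

A *learning rule* has a state of $S$ bits and runs for $T$ steps. At each step it names an index, is shown that pattern, and updates its state. At the end it outputs $w\in\mathbb R^D$. The index and the output are arbitrary functions of the state, and the update is an arbitrary function of the state and the pattern shown. All may depend on the step number and on a free random seed. The rule *succeeds* if all $M$ patterns are stored.

We assume, for a fixed $\varepsilon\in(0,1)$, that

$$D\log^2N\le S\le DN^{1-\varepsilon}.\tag{1}$$

Some such upper limit is necessary. With $O(DN)$ bits, a rule could copy $2D$ patterns in one sweep and train offline.

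Logarithms are natural, $\log^*D$ is the least $n$ with $\log^{(n)}D\le1$, and limits are taken as $N\to\infty$.

## 3 Storage capacity under limited replay

### 3.1 A fixed budget per pattern

**Property 1 (Capacity with $R$ presentations per pattern).** *Assume (1). Fix a real $R\ge1$, let $k=\lfloor R\rfloor$, and put*

$$M_R=\frac1{k+1-R}\cdot\frac{D\log^{(k+1)}D}{2\log^{(k)}D}.$$

*(a) If $M\le(1-\varepsilon)M_R$, a rule with a fixed schedule and $T\le RM$ succeeds with probability tending to one.*

*(b) If $M\ge(1+\varepsilon)M_R$, every rule with $T\le RM$ succeeds with probability tending to zero.*

*Remark.* Fractional replay changes only the prefactor. For example, $R=3/2$ doubles the one-shot capacity. The prefactor diverges as $R$ approaches the next integer, where the order of growth changes.

### 3.2 Reaching Cover's limit

**Property 2 (Replay needed at linear load).** *Assume (1). Fix $\alpha\in(0,2)$ and $\delta>0$, and let $M=\lfloor\alpha D\rfloor$. There is a constant $C$ such that, for large $N$:*

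*(a) a rule making at most $\log^*D+C$ sweeps in a fixed order succeeds with probability at least $1-\delta$;*

*(b) every rule with $T\le(\log^*D-C)M$ succeeds with probability at most $\delta$.*

*Remark.* For $\alpha>2$, Cover's counting bound [3] shows that with high probability no successful weights exist.

### 3.3 The mechanism

We describe the idea here and give the proofs in Appendices A–D.

**Learning.** Later updates perturb the field of an earlier pattern by roughly Gaussian cross-talk, say of variance $V$. A failure rate of $e^{-\Lambda}$ therefore requires a field of $\sqrt{2\Lambda V}$. Creating that field adds $2\Lambda V/D$ to the variance felt by all earlier patterns.

Going backward in time, $V$ thus grows exponentially, from about $1/\Lambda$ to about $1$. This leaves room for $D\log\Lambda/(2\Lambda)$ patterns. Each further sweep repairs the current failures and exponentiates the inverse failure rate, so $k$ sweeps permit $\Lambda=\log^{(k)}D$.

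**Impossibility.** A general rule need not maintain weights while it learns. We follow instead an observer's conditional expectation of the final weights. When this prediction moves, it perturbs the patterns that are not being read. The main difficulty is that the rule chooses which patterns these are, and that its memory can correlate them with those it does read.

## 4 Discussion

**Biological interpretation.** The optimal rule multiplies each dendritic feature by a scalar error signal. It gives early patterns stronger traces and reserves a small share of synapses for later corrections. For error-free storage under (1), neither metaplastic variables nor selective replay can improve its leading-order capacity.

**Scope.** A recurrent neuron without a self-connection faces our problem with $N-1$ inputs. The impossibility results therefore apply to networks whose neurons are trained separately, each with memory as in (1). The positive results are statements about each neuron. We make no claim about basins of attraction, and iterated logarithms grow too slowly for the formulas to be numerical predictions at realistic sizes.

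**Future work.** The proof relies on polynomial features of fixed degree. It would be interesting to know whether the sparse features of Kanerva's memory obey the same law.

# Appendices

The letters $c,C$ denote positive constants that depend only on fixed parameters. We take $N$ large and $M\le2D$. Under the uniform law $U$ of a pattern, $x$ is symmetric and isotropic, and $\|x\|^2=D$.

## A Properties of polynomial features

### A.1 Standard estimates

**(F1) Hypercontractivity** [20, Ch. 9]. A polynomial $F$ of fixed degree $n$ in uniform bits satisfies $\|F\|_q\le q^{n/2}\|F\|_2$ for $q\ge2$, and $\|F\|_2\le e^n\|F\|_1$. Moreover, $\mathbb P(|F|>u\|F\|_2)\le Ce^{-cu^{2/n}}$.

**(F2) Operator norm.** Take $2D$ independent copies of a centered isotropic vector with squared norm at most $D$ and bounded fourth moments in all unit directions. By [21, Theorem 1], the matrix they form has squared norm at most $C_0D$ with probability at least $1-1/D$. By (F1) this applies to $X$, and it also gives $\mathbb E\|X\|\le C\sqrt D$.

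**(F3) Convex concentration.** If $\Psi$ is convex and $\ell$-Lipschitz, then $\Psi(\phi(\xi))$ differs from its median by $u$ or more with probability at most $4\exp(-u^2N/(16p^2\ell^2D))$.

Indeed, let $a$ be a subgradient at $\phi(\xi)$ and put $c_i=2\sum_{A\ni i}|a_A|$. Then

$$\Psi(\phi(\xi))-\Psi(\phi(\xi'))\le\sum_{i:\xi_i\ne\xi_i'}c_i,\qquad \sum_ic_i^2\le4p^2\ell^2D/N.$$

The claim follows from Talagrand's convex distance inequality [22].

**(F4) Martingale tails.** Consider at most $2D$ martingale differences. Suppose each is conditionally a polynomial of bounded degree in fresh bits, with conditional variance at most $N^{-1/2}$, and that these variances sum to at most $\varsigma^2$. Truncation at $N^{-1/5}$, (F1), and Freedman's inequality [23] show that their sum $\zeta$ satisfies

$$\mathbb P(|\zeta|\ge u)\le2\exp\Big(-\frac{u^2}{2\varsigma^2+uN^{-1/5}}\Big)+e^{-N^c}.$$

**(F5) Near-orthogonality.** We have

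$$\mathbb E\sup_{\|a\|_\infty\le1}\big|\|X^\top a\|^2-D\|a\|^2\big|\le CM\sqrt{MD}.$$

To see this, write the difference as four times the average, over a uniform subset $A$, of $\sum_{\nu\notin A}a_\nu\langle x^\nu,u_a\rangle$, where $u_a=\sum_{\mu\in A}a_\mu x^\mu$. Fix $A$ and its patterns. The mean of $\sum_{\nu\notin A}|\langle x^\nu,u_a\rangle|$ is at most $M^{3/2}\|X_A\|$. By symmetrization and contraction, its expected supremum exceeds this bound by at most

$$C\sum_{\mu\in A}\mathbb E\Big|\Big\langle x^\mu,\sum_{\nu\notin A}\pm x^\nu\Big\rangle\Big|\le CM\sqrt{MD}.$$

Now apply (F2).

### A.2 Gaussian tails for flat vectors

Regard $F_v(\xi)=\langle v,\phi(\xi)\rangle$ as a multilinear polynomial and define

$$\|v\|_*=\max_i\|\partial_iF_v\|_{L^2}+\max_{\xi\in\{\pm1\}^N}\|\nabla^2F_v(\xi)\|.$$

A standard Gaussian vector $Z$ satisfies

$$\mathbb E\|Z\|_*\le C\sqrt{N^{p-1}\log N}.\tag{2}$$

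For the first term, use $\|\partial_iF_Z\|_{L^2}^2=\sum_{A\ni i}Z_A^2$. For the second, $a^\top\nabla^2F_Z(\xi)b$ has variance at most $p^2N^{p-2}$ for unit $a,b$, and a net of $e^{CN}$ triples $(a,b,\xi)$ suffices.

**Lemma 1.** *For $\beta\in(0,1)$ there is $z_0$ with the following property. If $\|v\|=1$, $\|v\|_*\le2N^{-1/5}$ and $z_0\le z\le2\sqrt{\log D}$, then $\mathbb P(F_v\ge z)\ge e^{-(1+\beta)z^2/2}$.*

*Proof.* Write $F=F_v$, $F_i=\partial_iF$ and $\Gamma=\|\nabla F\|^2/p$, so that $\mathbb E\Gamma=1$. Flipping bit $j$ lowers $\|\nabla F\|$ by at most $2|(\nabla^2F\,u)_j|$, where $u$ is the direction of $\nabla F$. The Efron–Stein inequality gives $\operatorname{Var}\|\nabla F\|\le C\|v\|_*^2$, and hence $\mathbb E|\Gamma-1|\le C\|v\|_*$.

Put $\ell=\log^{2p+1}N$. By (F1), outside an event of probability $e^{-\log^2N}$,

$$|F|\le\ell,\qquad |\Gamma-1|\le\ell N^{-1/5},\qquad \max_i|F_i|\le\ell N^{-1/5}.$$

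Let $b=\beta/10$, $f(u)=e^{-(u-a)^2/(2b^2)}$ and $\varphi(a)=\mathbb Ef(F)$, for $0\le a\le2z$. Since $pF=\sum_i\xi_iF_i$,

$$\mathbb E[Ff(F)]=\frac1{2p}\sum_i\mathbb E\big[\xi_iF_i\big(f(F)-f(F-2\xi_iF_i)\big)\big].$$

On the good event, $|f'|$ and $|f''|$ are at most $C\ell^2f(F)$ along each of these increments. Off it, all terms are polynomially bounded in $N$. Taylor's formula therefore gives

$$\big|\mathbb E[Ff(F)]-\mathbb Ef'(F)\big|\le N^{-1/6}\varphi(a)+e^{-\frac12\log^2N}.$$

The expression inside the absolute value equals $a\varphi+(1+b^2)\varphi'$. Jensen's inequality gives $\varphi(0)\ge e^{-1/(2b^2)}$, so integration yields $\varphi(a)\ge ce^{-a^2/2}$. Finally, at $a=(1+2b)z$ we have $\varphi(a)\le\mathbb P(F\ge z)+e^{-2z^2}$. ∎

### A.3 Noise that almost no pattern can avoid

Fix $\gamma\in(0,1/10]$ and put $s=N^{1-7\gamma}$.

**Lemma 2.** *Let $v$ be a random vector with $1\le\|v\|\le2$ and $\mathbb E\|v\|_*\le N^{-1/5}$. Suppose that*

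$$\|\mathbb E[\pi v]\|\le N^\gamma D^{-1/2}\,\mathbb E\pi$$

*for every $[0,1]$-valued function $\pi$ of $v$ with $\mathbb E\pi\ge D^{-2}$. Let $\beta\in(0,1)$ and $z_0(\beta)\le z\le\sqrt{2\log D}$. Then all patterns outside a set of $U$-measure $e^{-2s}$ satisfy*

$$\mathbb P_v(\langle x,v\rangle\le-z)\ge e^{-(1+\beta)z^2/2},\qquad \mathbb P_v(\langle x,v\rangle\le-\beta z)\le e^{-cz^{2/p}}.$$

*Proof.* For $D^{-2}\le q\le e^{-2}$, let

$$\Psi_q(x)=\max_{\mathbb E\pi=q}\ -\mathbb E[\pi\langle x,v\rangle]/q.$$

This is the mean of the largest $q$-fraction of values of $-\langle x,v\rangle$. It is convex and $N^\gamma D^{-1/2}$-Lipschitz. Fix the label. By (F3), $\Psi_q$ is within $1$ of its median except with probability $e^{-3s}$. We discard these exceptions for the three values of $q$ used below.

Hölder's inequality with exponent $\log(1/q)$, together with (F1), bounds the median by $C\log^{p/2}(1/q)$. For $q=e^{-cz^{2/p}}$ with $c$ small, we get $\Psi_q<\beta z$. This proves the second claim.

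Now let $q=e^{-(1+\beta/2)z^2/2}$. At least half of the vectors $v$ satisfy $\|v\|_*\le2N^{-1/5}$. By Lemma 1, used with $\beta/4$, the event $\langle x,v\rangle\le-z-3$ has joint probability at least $2q$. Hence $\Psi_q\ge z+3$ with probability at least $q>e^{-3s}$ over the pattern. The median is then at least $z+2$, and $\Psi_q\ge z+1$ for all retained patterns.

Put $q'=e^{-(1+\beta)z^2/2}$. If the first claim failed, we would have

$$\Psi_q\le z+(q'/q)\Psi_{q'}\le z+Cz^pe^{-\beta z^2/4}<z+1.\qquad∎$$

## B The learning rule

Fix a small $\beta>0$ and form disjoint *pools* of inputs. Pool $0$ has $\lfloor(1-\beta)N\rfloor$ inputs, and pool $j\ge1$ has $\lfloor\beta2^{-j}N\rfloor$. Let $x_j^\mu\in\{\pm1\}^{D_j}$ consist of the features that lie within pool $j$. Then $D_0\ge(1-2p\beta)D$, and $D_j\ge c2^{-jp}D$ for the $O(\log^*D)$ pools we use. All other weights remain zero. We work with real numbers until B.4.

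### B.1 Repair stages

Stage $j\ge1$ has target $b_j=\beta2^{1-j}$. If $h^\mu$ is the field produced by the earlier pools, define

$$d_j^\mu=(b_j-h^\mu)_+,\qquad e_j=D^{-1}\sum_\mu(d_j^\mu)^2.$$

One sweep sets the weights of pool $j$ to $D_j^{-1}\sum_\nu d_j^\nu x_j^\nu$. The new field is $h^\mu+d_j^\mu+\zeta_j^\mu$, where

$$\zeta_j^\mu=D_j^{-1}\sum_{\nu\ne\mu}d_j^\nu\langle x_j^\mu,x_j^\nu\rangle.$$

Consequently

$$d_{j+1}^\mu\le|\zeta_j^\mu|\,\mathbf 1\{|\zeta_j^\mu|>b_{j+1}\}.\tag{3}$$

Condition on the labels, the earlier pools and $x_j^\mu$. Then $\zeta_j^\mu$ is a sum of independent centered polynomials of degree $p$, with total variance at most $C2^{jp}e_j$.

**Lemma 3.** *Let $i\in\{1,3\}$. Suppose that $e_i\le a^{-p}$, where $a\ge C$ and $ca\ge\log^{(n)}D$. After stages $i,\dots,i+n-1$, all deficits vanish with conditional probability at least $1-Ce^{-ca}$.*

*Proof.* Suppose $e_j\le(8^jA_j)^{-p}$ with $A_j\ge1$. By (F1),

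$$\mathbb P(|\zeta_j^\mu|>b_{j+1})\le Ce^{-cA_j}.$$

Cauchy–Schwarz and (3) give $\mathbb Ee_{j+1}\le Ce^{-cA_j/2}$. Except with probability $Ce^{-cA_j/4}$, we may therefore take

$$A_{j+1}=8^{-j-1}e^{cA_j/(4p)}.$$

Start from $A_i=8^{-i}a$. If $a$ is large, induction gives $A_j\ge jA_i/i$ and $A_{j+1}\ge e^{c'A_j}$. For a small constant $c''$, the numbers $a_j=c''A_j$ then satisfy $a_{j+1}\ge e^{a_j}$. At the last stage $a_j\ge\log D$, and a union bound over patterns finishes the proof. The exceptional probabilities sum to at most $Ce^{-a_i}$. ∎

### B.2 Proof of Property 1(a)

Write $\Lambda=\log^{(k)}D$ and $f=R-k$. Call the first $\lfloor fM\rfloor$ patterns *early* and the remaining $M'$ patterns *late*. The schedule consists of a first full sweep, stage $1$ on the early patterns only, and stages $2,\dots,k$ on all patterns. It uses at most $RM$ presentations.

**The first sweep.** Put $\Lambda'=(1+5\beta)\Lambda$. Starting from zero, update pool $0$ by

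$$w_t=w_{t-1}+\frac{\kappa_t-\langle w_{t-1},x_0^t\rangle}{D_0}\,x_0^t,\qquad \kappa_t=\exp\Big(\frac{\Lambda'\min(M-t,M')}{D_0}\Big).$$

For small $\beta$, we have $1\le\kappa_t^2\le\Lambda^{1-\varepsilon/2}$. Each step increases $\|w\|^2$ by at most $\kappa_t^2/D_0$, so $\|w_t\|^2\le C\Lambda^{-\varepsilon/2}\log\Lambda$.

Immediately after step $\mu$, the field of pattern $\mu$ is $\kappa_\mu$. At a later step $t$, its increment has conditional mean equal to $-1/D_0$ times its current value. Its conditional second moment is at most $(\kappa_t^2+C\|w_{t-1}\|^2)/D_0$, by (F1) and the symmetry of $y^t$.

The final field is therefore $h^\mu=(1-o(1))\kappa_\mu+\zeta$, where $\zeta$ is a martingale sum as in (F4) with

$$\varsigma^2\le\sum_{t>\mu}\frac{\kappa_t^2}{D_0}+o(1/\Lambda)\le
\begin{cases}(1+o(1))\kappa_\mu^2/(2\Lambda')&\text{for late }\mu,\\ C\kappa_\mu^2\log\Lambda/\Lambda&\text{for early }\mu.\end{cases}$$

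Apply (F4) and integrate its tail bound up to $\kappa_\mu\log N$. Beyond that point, use $|h^\mu|\le\sqrt D$. For late patterns this gives

$$\mathbb P(h^\mu<\beta)\le e^{-(1+2\beta)\Lambda},\qquad \mathbb E(\beta-h^\mu)_+^2\le C\Lambda e^{-(1+2\beta)\Lambda}.\tag{4}$$

For early patterns, the corresponding second moment is at most $e^{-c\Lambda/\log\Lambda}$.

**The partial sweep.** In stage $1$, set $d_1^\mu=0$ for late patterns. With probability tending to one, $e_1\le e^{-\sqrt\Lambda}$. On this event, (F1) gives $\mathbb P(|\zeta_1^\mu|>\beta/2)\le e^{-\Lambda^2}$. Moreover,

$$d_2^\mu\le(\beta-h^\mu)_+\mathbf 1\{\mu\text{ late}\}+|\zeta_1^\mu|\mathbf 1\{|\zeta_1^\mu|>\beta/2\}.$$

For $k=1$, a union bound using (4) completes the proof.

**The remaining sweeps.** Let $k\ge2$. With probability tending to one, $e_2\le e^{-(1+\beta)\Lambda}$ and $\max_\mu d_2^\mu\le N^{1/10}$. Since $e^\Lambda=\log^{(k-1)}D$, (F4) gives

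$$\mathbb P(|\zeta_2^\mu|>b_3)\le\exp\big(-c(\log^{(k-1)}D)^{1+\beta}\big).$$

For $k=2$, take a union bound. For $k\ge3$, (3) and Markov's inequality give $e_3^{-1/p}/\log^{(k-2)}D\to\infty$ in probability. Lemma 3 then applies with $n=k-2$. ∎

### B.3 Proof of Property 2(a)

**Lemma 4.** *For $\alpha<2$ and $\delta>0$ there is $B$ such that, if $M=\lfloor\alpha D\rfloor$ and $N$ is large,*

$$\mathbb E\min_{\|w\|\le B}\frac1M\sum_\mu(1-\langle w,x^\mu\rangle)_+^2\le\delta.$$

*Proof.* Perturb each $x^\mu$ independently and uniformly in a ball of radius $1/D$. This preserves symmetry, gives general position, and changes the relevant fields by $o(1)$. Let $P$ be the projection onto the cone $\{w:Xw\ge0\}$, and let $Z$ be standard Gaussian.

For $|A|<D$, write the orthogonal projection of $Z$ onto $\{x^\mu:\mu\in A\}^\perp$ as $Z+\sum_{\mu\in A}a_\mu x^\mu$. It equals $P(Z)$ if all $a_\mu$ are positive and all fields outside $A$ are positive. Almost surely, exactly one choice of signs of the $M$ vectors achieves this. These events are disjoint for different $A$, and each has probability $2^{-M}$.

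Thus, with probability tending to one, $P$ agrees near $Z$ with an orthogonal projection of rank at least $2c_0D$, where $c_0=(2-\alpha)/8$. The same holds for the projection $P_1$ defined without the first pattern.

Put $u=x^1/\|x^1\|$ and $F(Z)=\langle P_1(Z),u\rangle$. This function is Lipschitz and nondecreasing in direction $u$, and $\mathbb EF^2\le1+o(1)$. Since $x^1$ is independent of $(P_1,Z)$, (F3) shows that $\partial_uF(Z)\ge c_0$ with probability tending to one.

Shifting $Z$ by $tu$ turns a probability $q$ into one of at most $e^{t^2/2}\sqrt q$.For fixed $K$, integration along the segment therefore gives $F(Z+Ku)\ge F(Z)+c_0K/2$ with probability tending to one. Choose $K$ so that $\mathbb P(F(Z+Ku)<1)\le\delta/4$. With probability at least $1-\delta/2$ over the patterns, the same shift bound now yields

$$\mathbb P_Z(F(Z)\ge1)\ge e^{-K^2}/4.$$

When $F(Z)\ge1$, we have $P_1(Z)=P(Z)$. Hence $w=5e^{K^2}\mathbb E_ZP(Z)/\sqrt D$ has bounded norm and nonnegative fields, and each field is at least $1$ with probability at least $1-\delta/2$. ∎

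Choose $\beta$ so that $M/D_0$ stays below a constant smaller than $2$. On pool $0$, run gradient descent on $\frac12\sum_\mu(1-\langle w,x_0^\mu\rangle)_+^2$, with one sweep per step. By (F2), this loss is $C_0D_0$-smooth with high probability. After $j$ steps of size $1/(C_0D_0)$, it exceeds its value at any $\|w\|\le B$ by at most $C_0D_0B^2/(2j)$.

By Lemma 4, a constant number of sweeps makes $e_1$ smaller than any prescribed constant, with probability at least $1-\delta/2$. Apply Lemma 3 with $n=\log^*D$. ∎

### B.4 Finite precision

Both rules keep at most two numbers per synapse and, on success, end with all fields at least $1/N$. The delta-rule updates are nonexpansive in $w$. Every other sweep increases magnitudes and rounding errors by at most a polynomial in $N$. Hence $O(\log N\log^*N)$ bits per number suffice, which is within (1).

## C Cross-talk under adaptive replay

Fix the best random seed and normalize the output so that $\|w\|=1$, replacing a zero output arbitrarily. Assume $D/\log^2N\le M\le2D$ and $M\le T\le M\log N$. Choose a constant $0<\gamma\le\varepsilon/10$ and an integer $1\le r\le\log\log N$, and put

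$$L=\lceil N^{\gamma/(r+2)}\rceil,\qquad g=\lfloor D/L^{r+2}\rfloor\sim DN^{-\gamma},\qquad\theta_0=g\sqrt L.$$

A quantity is *negligible* if it is at most $L^{-c}$ with $c>0$ independent of $r$. Since $L\ge e^{\sqrt{\log N}}$, this property survives square roots and multiplication by powers of $\log N$.

### C.1 The observer

Cut the run into $L$ intervals of at most $2T/L$ steps. From now on, times count intervals. Let $Q_u$ be the set of indices read in interval $u$. The *transcript* $\Pi_t$ lists the sets $Q_u$ and the states at the ends of the intervals $u\le t$. Its entropy is at most $L(S+M)$. We use the following fact.

> **(P)** The event that $\Pi_t$ takes a given value is an intersection of conditions, one for each $u\le t$. Condition $u$ is determined by $\Pi_u$ and involves only the patterns in $Q_u$.

The *trace* of $\mu$ up to time $t$ is $\{u\le t:\mu\in Q_u\}$. Its *neighborhood* $\mathcal N_t(\mu)$ is the union of the corresponding sets $Q_u$.

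Draw $n$ uniformly from $\{0,\dots,\lceil\sqrt L\rceil-1\}$, and draw $n$ independent uniform indices, called *marks*. Patterns in the neighborhood of a mark are *published*. The expected published fraction is at most $2\sqrt L\,(T/M)^2/L$, which is negligible.

Also draw $\theta$ uniformly from $[\theta_0,2\theta_0]$ and set

$$Y=\theta w+\sqrt\theta\,Z,$$

with $Z$ standard Gaussian. Given any data independent of $(\theta,Z)$, the pair $(\theta,Y)$ carries at most $\mathbb E\theta/2\le\theta_0$ nats of information about the patterns.

Let $\mathcal F_t$ be generated by $\Pi_t$, the marks, the patterns published by time $t$, and $(\theta,Y)$. Let $\mathcal E$ be the event that the rule succeeds and $\|X\|^2\le C_0D$. Define

$$\bar w_t=\mathbb E[w\mid\mathcal F_t],\qquad V_t=\mathbb E\big[\mathbf 1_{\mathcal E}\|w-\bar w_t\|^2\big].$$

Note that $\bar w_L=w$. Finally, let $\mu$ be an independent uniform index. Let $\mathcal F_t^+$ add to $\mathcal F_t$ the index $\mu$ and the patterns in $\mathcal N_t(\mu)$.

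**Lemma 5 (Stable predictions).** *Let $H$ be a discrete variable with conditional entropy at most $J=Cg\log N$ given $\mathcal F_t^+$. If $\mathcal F_t\subset\mathcal C\subset\mathcal F_t^+\vee\sigma(H)$, then $\mathbb E\|\mathbb E[w\mid\mathcal C]-\bar w_t\|^2$ is negligible.*

*Proof.* Let $e(n,\theta)\in[0,1]$ be the mean squared error of $\bar w_t$ at given $n$ and $\theta$. It is nonincreasing in both arguments. Passing to $\mathcal F_t^+$ amounts to increasing $n$ by one.

Introduce a further Gaussian observation of $w$, with independent noise and signal-to-noise ratio $\Delta$. This amounts to increasing $\theta$ by $\Delta$. By [24], its conditional mutual information with $w$ is half the integral of the minimum mean squared error over ratios from $0$ to $\Delta$. Conditioning on $H$ lowers this information by at most $J$.

Hence the mean squared error given $\mathcal F_t^+$ and $H$ is at least

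$$\mathbb Ee(n+1,\theta+\Delta)-\frac{2J}\Delta\ \ge\ \mathbb Ee(n,\theta)-\frac1{\sqrt L}-\frac\Delta{\theta_0}-\frac{2J}\Delta.$$

Take $\Delta=\sqrt{J\theta_0}$ and use the orthogonality of martingale increments. ∎

**Lemma 6 (Unseen patterns).** *Fix $t$, $u\ge1$ and a constant $\beta>0$. Except with negligible probability, both of the following hold.*

*(i) At most $CMu^{-8}+M/\log N$ patterns unread by time $t$ have $|\langle x^\nu,\bar w_t\rangle|>u$.*

*(ii) If $\mathcal E$ occurs and at least $\beta M$ patterns are unread by time $t$, then $\|w-\bar w_t\|^2\ge cM/D$.*

*Proof.* By (P), the unread patterns are independent and uniform given the transcript, the marks and the published patterns. For fixed $\|v\|\le1$, (F1), symmetry and the Paley–Zygmund inequality give

$$U(|\langle x,v\rangle|>u)\le Cu^{-8},\qquad U(\langle x,v\rangle\le-\|v\|/2)\ge c.$$

Suppose first that $(\theta,Y)$ were conditionally independent of the unread patterns. Then each corresponding count at $v=\bar w_t$ would deviate from its mean by $M/\log N$ with probability at most $q=2e^{-2M/\log^2N}$. The actual mutual information is at most $\theta_0$. By data processing, the actual probability is at most $(\theta_0+1)/\log(1/q)$, which is negligible. This proves (i).

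For (ii), we may assume $\|\bar w_t\|\ge1/2$. Then at least $cM$ patterns have $\langle x^\nu,w-\bar w_t\rangle\ge1/4$. The bound on $\|X\|$ finishes the proof. ∎

### C.2 Patterns that are not replayed

Fix a window $(t,t']$. Consider the patterns that are not read in this window, are unpublished at time $t'$, and have traces of size at most $r$ up to $t'$. Split each class with a common trace into *groups* of size $g$, by a fixed procedure. At most $g(L+1)^r\le M/L$ patterns are left over.

Let $G$ be the event that $\mu$ belongs to a group. Let $\mathcal I$ be that group, with $\mathcal I=\varnothing$ off $G$. The *local data* $\mathcal D$ consist of $\mu$, $\mathcal I$, and the patterns in

$$\mathcal N_t(\mu)\setminus\{\nu\in\mathcal I:\nu\ge\mu\}.$$

Each interval meets at most $2T/(Lg)$ groups. Greedy coloring therefore partitions the groups into at most $1+2rT/(Lg)$ *families*, such that traces within a family are pairwise disjoint.

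Let $\mathcal K^0$ reveal $\Pi_{t'}$, the marks, $\mu$, and all patterns except those of index at least $\mu$ in the family of $\mu$. Off $G$ it reveals all patterns. Both $\mathcal F_{t'}$ and $\mathcal D$ are determined by $\mathcal K^0$ and $(\theta,Y)$. On $G$, let $\rho$ be the law of $\omega^\mu$ given $\mathcal K^0$.

**Lemma 7 (Local posteriors).**

*(i) The law $\rho$ is a function of $(\Pi_t,\mathcal D)$.*

*(ii) The expectation of $\mathbf 1_G\,\rho(d\rho/dU>e^s)$ is negligible.*

*(iii) On $G$, revealing $(\theta,Y,\mathbf 1_{\mathcal E})$ in addition to $\mathcal K^0$ changes the law of $\omega^\mu$ by a negligible expected total variation distance.*

*Proof.* Condition on $\Pi_{t'}=\pi$, the marks, and the patterns outside one family. By (P), its groups are independent. Each is uniform subject to the conditions of the intervals in its own trace. These intervals end by time $t$ and involve only its neighborhood. This proves (i).

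Given $\Pi_{t'}=\pi$, the whole data set has relative entropy $\log(1/\mathbb P(\pi))$ with respect to the uniform law. By the chain rule, this bounds the conditional expectation of $\sum\mathrm{KL}(\rho\|U)$ over the members of any one group. There are at most $M/g$ groups, so

$$\mathbb E[\mathbf 1_G\mathrm{KL}(\rho\|U)]\le L(S+M)/g\le CN^{1-8\gamma}.$$

Since $\rho(d\rho/dU>e^s)\le(\mathrm{KL}(\rho\|U)+1)/s$, (ii) follows.

For (iii), apply the chain rule to the members of a family in increasing order. Their conditional mutual informations with $(\theta,Y,\mathbf 1_{\mathcal E})$ sum to at most $\theta_0+1$. The average over $\mu$ is thus at most

$$\Big(1+\frac{2rT}{Lg}\Big)\frac{\theta_0+1}M,$$

which is negligible. Apply Pinsker's inequality. ∎

### C.3 The cross-talk inequality

**Lemma 8.** *Put $h=\langle x^\mu,\bar w_{t'}\rangle$ and $\sigma=\|\bar w_{t'}-\bar w_t\|$. There is a negligible $\eta=L^{-c_1}$ such that, for fixed $\beta\in(0,1)$ and $z_0(\beta)\le z\le\sqrt{2\log D}$,*

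$$\mathbb P\big(G,\ \mathcal E,\ h\le(1-\beta)z\sigma-2\big)\le e^{-cz^{2/p}}+\eta+e^{(1+\beta)z^2/2}\,\Xi,$$

*where $\Xi=C_0V_{t'}D/M+\eta$. If $t'=L$, one may instead take $\Xi=1/g$.*

*Proof.* For the first assertion let $O=\mathcal E$. For the second, let $O$ be the event that all members of $\mathcal I$ before $\mu$ are stored. In both cases $\mathcal E\subset O$. Let $\mathcal K=\mathcal K^0\vee\sigma(\theta,Y,\mathbf 1_O)$.

**Step 1: decoupling.** Given $\mathcal K$, draw a new pattern from $\rho$, with signed features $x'$, and put $h'=\langle x',\bar w_{t'}\rangle$. By Lemma 7(iii), replacing $h$ by $h'$ changes the probabilities on $G$ considered below by a negligible amount.

For the second assertion the replacement is exact. Indeed, $w$ and $O$ are then determined by $\mathcal K^0$, so $(\theta,Y,\mathbf 1_O)$ adds no information about $\omega^\mu$.

**Step 2: removing predictable directions.** Condition on $\mathcal F_t$, $\mathcal D$, $\mathbf 1_O$ and $\lfloor L\sigma\rfloor$. The vector $\bar w_{t'}$ now takes finitely many values. Starting with one cell containing all these values, repeat the following operation. If a cell has a subset of relative probability $a\ge D^{-3}$ whose mean is farther than $g^{-1/2}$ from the mean of the cell, split off that subset.

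Per unit probability of the cell, a split increases the expected squared norm of the conditional mean by at least $a/g$. It increases the entropy of the partition by at most $a\log(e/a)$. The squared norm is at most $1$, so the final partition has entropy at most $g\log(eD^3)$.

Let $\mathcal C\subset\mathcal K$ be the resulting $\sigma$-field, and put

$$\hat w=\mathbb E[\bar w_{t'}\mid\mathcal C],\qquad v=\bar w_{t'}-\hat w.$$

Integrating over the level sets of a $[0,1]$-valued function $\pi$ of $v$ gives

$$\|\mathbb E[\pi v\mid\mathcal C]\|\le g^{-1/2}\,\mathbb E[\pi\mid\mathcal C]+2D^{-3}.\tag{5}$$

**Step 3: the remainder is flat and has the right length.** The set $\mathcal I$, the variables $\mathbf 1_O$ and $\lfloor L\sigma\rfloor$, and the cell have total conditional entropy $O(g\log N)$. Moreover,

$$\hat w-\bar w_t=\big(\mathbb E[w\mid\mathcal C]-\bar w_t\big)-\mathbb E\big[\mathbb E[w\mid\mathcal C\vee\mathcal F_{t'}]-\bar w_{t'}\,\big|\,\mathcal C\big].$$

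Lemma 5, applied at $t$ and at $t'$, shows that $\mathbb E\|\hat w-\bar w_t\|^2$ is negligible.

Next, $\bar w_{t'}=Y/\theta-\mathbb E[Z\mid\mathcal F_{t'}]/\sqrt\theta$, and $(\theta,Y)$ is $\mathcal C$-measurable. Jensen's inequality and (2) give

$$\mathbb E\|v\|_*\le2\,\mathbb E\|Z\|_*/\sqrt{\theta_0}\le N^{-1/3}.$$

After discarding cells of negligible total probability, we may assume that $\|\hat w-\bar w_t\|$ is negligible and that $\mathbb E[\|v\|_*\mid\mathcal C]\le N^{-1/4}$. Let $\sigma_0$ be the minimum of $\|v\|$ on such a cell. Throughout the cell, both $\|v\|$ and $\sigma$ are within a negligible distance of $\sigma_0$.

**Step 4: comparing two quantiles.** Fix a remaining cell in $G\cap O$. If $z\sigma\le1$ throughout it, then $h'\le(1-\beta)z\sigma-2$ already implies $h'\le-1$.

Otherwise $\sigma_0\ge1/(2z)$, and (5) shows that $v/\sigma_0$ satisfies the hypotheses of Lemma 2. By Lemma 7(i), $x'$ and $v$ are independent given $\mathcal C$. The exceptional set in Lemma 2 has $\rho$-measure at most $\rho(d\rho/dU>e^s)+e^{-s}$, which is negligible on average.

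Fix $x'$ outside that set.

- If $\langle x',\hat w\rangle\le z\sigma_0-1$, then $\mathbb P_v(h'\le-1)\ge e^{-(1+\beta)z^2/2}$.
- Otherwise, $\mathbb P_v(h'\le(1-\beta)z\sigma_0-1)\le e^{-cz^{2/p}}$.

In every case,

$$\mathbb P_v\big(h'\le(1-\beta)z\sigma-2\big)\le e^{-cz^{2/p}}+e^{(1+\beta)z^2/2}\,\mathbb P_v(h'\le-1).$$

Integrate this inequality and return to $h$ by Step 1. It remains to bound $\mathbb P(G,O,h\le-1)$.

If $O=\mathcal E$, this event implies $\langle x^\mu,w-\bar w_{t'}\rangle\ge1$, so its probability is at most $C_0V_{t'}D/M$. For the second assertion, it implies that $\mu$ is the first unstored member of its group. Each group has at most one such member, so the probability is at most $1/g$. ∎

## D Upper bounds on capacity

### D.1 One incomplete sweep gains at most one exponential

Put $W_t=1/\max(V_t,\eta)$. Then $W_t\ge1/4$ and $W_L=1/\eta$.

**Lemma 9.** *Suppose $(t,t']$ contains at most $(1-\kappa)M$ presentations, where $\kappa\ge1/\log N$ and $r\ge2T/(\kappa M)$. With $K=D/(\kappa M)$,*

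$$W_{t'}\le\exp(CKW_t).$$

*Proof.* At least $\kappa M$ patterns are unread in the window, and at most $T/r\le\kappa M/2$ have traces larger than $r$. Except with negligible probability, at least $3\kappa M/8$ patterns therefore lie in groups. On $\mathcal E$, at most $\kappa M/8$ patterns have field greater than $\sqrt{8C_0K}$ under $\bar w_{t'}$.

Apply Lemma 8 with $\beta=1/2$ and $z^2=\log W_{t'}$. If $W_{t'}$ is too small for this, the claim is trivial because $KW_t\ge1/8$. Whenever the above events hold and $\sigma\ge C\sqrt K/z$, at least $\kappa M/4$ indices satisfy the event of Lemma 8. Hence

$$\mathbb P\big(\mathcal E,\ \sigma\ge C\sqrt K/z\big)\le CK\big(e^{-cz^{2/p}}+W_{t'}^{-1/4}\big)\le CK/z^2.$$

Since $\sigma\le2$, we obtain $V_t\le2V_{t'}+2\mathbb E[\mathbf 1_{\mathcal E}\sigma^2]\le CK/z^2$. The same bound holds for $\eta\le e^{-z^2}$, and the claim follows. ∎

### D.2 Proof of Property 2(b)

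Suppose a rule with $T=(k-1)M$ succeeds with probability greater than $\delta$, where $2\le k\le\log^*D$. Shorter runs can be padded. Take $r=k2^{k+2}$, which is at most $\log\log N$ for large $N$.

Cut the run greedily into windows $j=0,\dots,k$, with at most $(1-2^{-j-1})M$ presentations in window $j$. These cover the run, since their allowances sum to at least $kM$ and rounding to intervals loses $o(M)$. Let $t_j$ be the end of window $j$.

At time $t_0$, at least half of the patterns are unread. Lemma 6(ii) gives $W_{t_0}\le C$, and Lemma 9 gives

$$W_{t_j}\le\exp(C2^jW_{t_{j-1}}).$$

For a large constant $C'$, the numbers $u_j=C'2^jW_{t_j}$ therefore satisfy $u_j\le e^{u_{j-1}}$. But $u_0=O(1)$, while $u_k\ge1/\eta\ge e^{c\sqrt{\log N}}$. Thus $k\ge\log^*D-O(1)$. ∎

### D.3 Proof of Property 1(b)

Suppose a rule succeeds with probability bounded away from zero along a subsequence. Write $\Lambda=\log^{(k)}D$ and $f=R-k$.

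**Reduction to the threshold.** For fixed inputs, at most $2^S$ label sequences can be stored, so the number of patterns is at most $2S$. To reduce it to a smaller number $M$, place $M$ real patterns at random positions and generate the others from the seed. The simulation needs only an additional step counter.

Given the run, the expected number of real presentations is at most $RM$. For any fixed $R'>R$, this number is at most $R'M$ with probability at least $1-R/R'$. Since $M_{R'}/M_R\to1$ as $R'\downarrow R$, we may adjust $R$ and $\varepsilon$ and assume $M=\lceil(1+\varepsilon)M_R\rceil$ and $T=\lfloor RM\rfloor$.

Fix a small $\beta>0$. Take $r=\lceil2R/\beta\rceil$ and $\gamma=\min(\varepsilon/10,\beta/2)$. Then $\eta\le N^{-c}$ and $g\ge D^{1-\beta}$.

**Removing the last $k-1$ sweeps.** Going backward from the end, remove $k-1$ windows, each containing between $(1-2\beta)M$ and $(1-\beta)M$ presentations. Let $\tau$ be the remaining endpoint. At most $(1+f+2k\beta)M$ presentations precede it.

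If $k=1$, then $\tau=L$. Otherwise, Lemma 9 applies with $K\le\Lambda$. By induction it gives $W\ge c\log^{(i)}D/\Lambda$ after $i\le k-1$ windows have been removed. Thus

$$V_\tau\le C\Lambda e^{-\Lambda}.\tag{6}$$

**Fields of patterns read once.** Cut $[0,\tau]$ at times $t_b$ into at most $4M/m=O(\log\Lambda)$ *segments*, each with at most $m=\beta D/\Lambda$ presentations. Put

$$\sigma_b=\|\bar w_\tau-\bar w_{t_b}\|,\qquad z^2=2(1-3\beta)\Lambda.$$

Apply Lemma 8 to each window $(t_b,\tau]$. Its right side is at most $e^{-\Lambda^c}$. For $k=1$ this uses $\Xi=1/g$, and for $k\ge2$ it uses (6).

Combine Markov's inequality, Lemma 6 and (F5). Since $\mathbb P(\mathcal E)$ is bounded away from zero, there is an outcome in $\mathcal E$ with all of the following properties, for every $b$.

1. $\|w-\bar w_\tau\|\le e^{-\Lambda/4}$, and fewer than $\beta M$ patterns are unread at time $\tau$.
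2. Consider the $n_b$ patterns whose only presentation up to $\tau$ lies in the segment ending at $t_b$. All but $o(m)$ of them satisfy $\langle x^\nu,\bar w_\tau\rangle\ge(1-\beta)z\sigma_b-2$.
3. All but $o(m)$ of the patterns unread at time $t_b$ satisfy $|\langle x^\nu,\bar w_{t_b}\rangle|\le\log^{1/4}\Lambda$.
4. If at least $\beta M$ patterns are unread at time $t_b$, then $\sigma_b^2\ge cM/D$, and hence $z\sigma_b\ge c\sqrt{\log\Lambda}$.
5. For all $a\in\mathbb R^M$, $\|X^\top a\|^2\le D\|a\|^2+\|a\|_\infty^2M\sqrt{MD}\log\Lambda$.

Counting presentations and using item 1 gives

$$\sum_bn_b\ge(1-f-(2k+2)\beta)M.$$

Call a segment *active* if $n_b\ge\beta m$ and at least $\beta M$ patterns remain unread at its end. Inactive segments contribute at most $4\beta M+\beta M+m\le6\beta M$ to this sum.

**Exponential growth.** Fix an active segment $b$. In every later active segment $b'$, items 2–4 provide $(1-o(1))n_{b'}$ patterns with

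$$\langle x^\nu,\bar w_\tau-\bar w_{t_b}\rangle\ge(1-2\beta)z\sigma_{b'}.$$

Let $a_\nu$ equal the right side on these patterns, and zero elsewhere. Then $\|a\|^2\le\|X^\top a\|\sigma_b$. Also $\|a\|_\infty^2\le2\|a\|^2/(\beta m)$, so item 5 gives $\|X^\top a\|^2\le(1+o(1))D\|a\|^2$. Therefore

$$D\sigma_b^2\ge2(1-8\beta)\Lambda\sum_{b'>b,\ b'\text{ active}}n_{b'}\sigma_{b'}^2.$$

Adding the term for $b$ thus multiplies the last sum by at least

$$1+2(1-8\beta)\Lambda n_b/D\ge\exp\big(2(1-9\beta)\Lambda n_b/D\big),$$

where we used $\Lambda n_b/D\le\beta$. The last active segment contributes at least $cmM/D$, and the complete sum is at most $4M$. The total growth factor is therefore $O(\Lambda)$. Taking logarithms,

$$2(1-9\beta)\big(1-f-(2k+9)\beta\big)\frac{\Lambda M}D\le\log\Lambda+O(1).$$

But $2(1-f)\Lambda M/D\ge(1+\varepsilon)\log\Lambda$. For sufficiently small $\beta$, this is a contradiction. ∎
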